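\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Cov}{\operatorname{Cov}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\Large\bf Conditional Privacy Auditing with One (1) Bit Flip}
\author{Claude}
\date{Autonomous unpublished manuscript}

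\begin{document}
\maketitle

\begin{abstract}
Zero-Run auditing tests the privacy of a released model on known members and non-members whose distributions may differ. Its validity rests on the Conditional Auditing theorem of Cebere, Even, Bleistein and Bellet, whose $(\eps,\delta)$-DP and $f$-DP halves come with two separate proofs of several pages each. We derive both halves from one inequality, obtained by flipping a single membership bit. The argument uses only finite sums and Jensen's inequality. It gives the $f$-DP half exactly as stated. For $(\eps,\delta)$-DP it gives the optimal tail bound, in closed form. This implies the stated bound for every choice of parameters at which that bound is true, including every threshold whose binomial tail is at most $3/4$. The qualification is needed: a two-record example shows that the stated bound can fail at lower thresholds.
\end{abstract}

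\section{Introduction}

A privacy audit refutes a claim of \emph{differential privacy} (DP) \cite{dmns} by guessing which records were used in training more accurately than the claim allows. When all guesses concern the same trained model, their successes are dependent, and the auditor needs a bound on the number of correct guesses that tolerates this dependence. For membership decided by fair coins, such \emph{One-Run} bounds were given by Steinke, Nasr and Jagielski \cite{snj} for $(\eps,\delta)$-DP and by Mahloujifar, Melis and Chaudhuri \cite{mmc} for $f$-DP.

Cebere, Even, Bleistein and Bellet \cite{cebb} carried both bounds to the \emph{Zero-Run} setting, in which the features of a record may already reveal something about its membership. Their auditor discards guesses at random, at a rate that offsets this information. Their main theorem, Conditional Auditing \cite[Theorem~5.1]{cebb}, asserts that the surviving guesses obey bounds of One-Run type.

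The two halves of that theorem are argued separately. The $(\eps,\delta)$-DP half conditions on level sets of the privacy loss, couples a continuum of Bernoulli variables, runs a stochastic-domination induction, and ends with a hockey-stick estimate and a conditional Markov inequality. The $f$-DP half follows \cite{mmc}: it introduces an implicitly defined transform of $f$, proves it concave, averages over permutations, and undoes the transform.

\paragraph{Contributions.} We replace both arguments by a single elementary one.
\begin{enumerate}
\item \textbf{One Proof for Both Privacy Notions (Section~\ref{sec:main}).} A bit flip compares right and wrong guesses on one record. Summing over records gives the $f$-DP half. The same sum, weighted by explicit binomial quantities, gives the $(\eps,\delta)$-DP tail bound. The complete proof is Appendix~\ref{app:main}. It invokes no earlier auditing result.
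\item \textbf{The Exact Dependence on $\delta$ (Section~\ref{sec:tight}).} Our tail bound, capped at one, is attained for all parameter values. It therefore contains every true case of the $(\eps,\delta)$-DP statement in \cite{cebb}. That statement is made for all thresholds, and we show that it is false for some low ones. These lie outside the range in which an audit rejects.
\end{enumerate}

\section{Background on Differential Privacy and Zero-Run Auditing}
\label{sec:background}

\paragraph{Differential Privacy.} Two datasets are adjacent if they differ by the addition or removal of at most one record. We write $[m]=\{1,\dots,m\}$.

\begin{definition}[$(\eps,\delta)$-DP and $f$-DP]
Suppose that a randomized algorithm $\cA$ satisfies
\begin{equation}\label{eq:dp}
\P(\cA(\cD)\in\cE)\le h\big(\P(\cA(\cD')\in\cE)\big)
\end{equation}
for all adjacent $\cD,\cD'$ and all measurable $\cE$. It is called \emph{$(\eps,\delta)$-DP} if $h(u)=e^\eps u+\delta$ with $\eps,\delta\ge0$. It is called \emph{$f$-DP} \cite{drs} if $h=\bar f=1-f$, with $f$ convex, non-increasing and at most $1-u$ at each $u\in[0,1]$.
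\end{definition}

In both cases $h$ is non-negative, non-decreasing and concave on $[0,1]$. Inequality \eqref{eq:dp} survives randomized post-processing: fix the coins, then apply Jensen's inequality.

\paragraph{Zero-Run Auditing.} We work in the model of \cite{cebb}. The auditor holds records $X=(X_i)_{i\in[m]}$ with membership bits $S=(S_i)_{i\in[m]}\in\{-1,1\}^m$. The released model is
\[
\theta=\cA\big(\cD\cup\{X_i:S_i=1\}\big),
\]
where $\cD$ is the fixed remainder of the training set. An attack, possibly with its own coins, maps $(\theta,X)$ to guesses $T\in\{-1,0,1\}^m$. The value $0$ is an abstention.

\begin{assumption}[Sampling and Guess Budget]\label{hyp}
The pairs $(X_i,S_i)$ are independent and identically distributed. For a given $r\in[m]$, at most $r$ of the $T_i$ are non-zero, almost surely.
\end{assumption}

The distribution shift at a record $x$ is measured through the \emph{propensity score} $\pi$:
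\[
\pi(x)=\P(S_i=1\mid X_i=x),\qquad
\eps_\DS(x)=\Big|\log\frac{\pi(x)}{1-\pi(x)}\Big|\in[0,\infty].
\]

\paragraph{Tampered Guesses.} Guess $i$ is kept when a coin $B_i\sim\mathrm{Bernoulli}(b_i)$ equals one. The $b_i$ may depend on $X$. Given $X$, the coins are independent of each other and of $(S,T)$. The audit statistic and its conditional law are
\[
W=\sum_{i=1}^m B_i\ind{T_i=S_i}\in\{0,\dots,r\},\qquad p_k=\P(W=k\mid X).
\]
The benchmark for $W$ is
\[
Z\sim\mathrm{Binom}(r,q),\qquad q=\frac{e^\eps}{1+e^\eps},\qquad z_k=\P(Z=k).
\]

\section{Conditional Auditing via Bit Flips}
\label{sec:main}

Suppose that $k$ guesses score, that is, contribute to $W$. Choose one of them and flip its membership bit while holding all guesses fixed. The score drops to $k-1$ and the chosen guess becomes wrong. There are $k$ ways to make this move and at most $r-k+1$ ways to reverse it. Privacy limits the effect of the flip on the law of the guesses, and the propensity score limits its effect on the law of the bits. Tampering cancels the second effect, which leaves a comparison between $kp_k$ and $(r-k+1)p_{k-1}$. Both parts of the theorem express this comparison.

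\begin{theorem}[Conditional Auditing]\label{thm:main}
Under Assumption~\ref{hyp}, the following hold almost surely.
\begin{enumerate}
\item \textbf{$(\eps,\delta)$-DP.} Let $\cA$ be $(\eps,\delta)$-DP and let $b_i\le\frac{1+e^{-\eps-\eps_\DS(X_i)}}{1+e^{-\eps}}$ for all $i$. Then every $v\in[r]$ satisfies
\begin{equation}\label{eq:tail}
\P(W\ge v\mid X)\le\P(Z\ge v)+\kappa(v)\,m\delta,
\qquad
\kappa(v)=\frac{\P(Z<v)\,\P(Z\ge v)}{v\,\P(Z=v)}.
\end{equation}
\item \textbf{$f$-DP.} Let $\cA$ be $f$-DP and let $b_i\le e^{-\eps_\DS(X_i)}$ for all $i$. Then every $K\subset[r]$ satisfies
\begin{equation}\label{eq:fdp}
\sum_{k\in K}\frac{kp_k}{m}\le\bar f\bigg(\sum_{k\in K}\frac{r-k+1}{m}\,p_{k-1}\bigg).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The hypotheses of both parts, and the conclusion \eqref{eq:fdp}, are those of \cite[Theorem~5.1]{cebb}.

\paragraph{Recovering the Original Tail Bound.} In place of \eqref{eq:tail}, the theorem in \cite{cebb} states
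\begin{equation}\label{eq:original}
\P(W\ge v\mid X)\le\P(Z\ge v)+\alpha(v)\,m\delta\,(1+e^{-\eps}),
\qquad
\alpha(v)=\sum_{i\in[v]}\frac{\P(Z=v-i)}{i},
\end{equation}
for $v>0$. We read $v$ as an integer, since $W$ is one and $\alpha$ vanishes elsewhere. For $v>r$ the left side is zero, so only $v\in[r]$ matters. One more use of Jensen's inequality compares the two error terms (Appendix~\ref{app:compare}).

\begin{corollary}\label{cor:compare}
For every $v\in[r]$,
\[
4\,\P(Z<v)\,\kappa(v)\le(1+e^{-\eps})\,\alpha(v).
\]
Hence \eqref{eq:tail} implies \eqref{eq:original} whenever $\P(Z\ge v)\le 3/4$.
\end{corollary}

An audit at level $0.05$ can reject only when $\P(Z\ge v)\le0.05$. There the error term of \eqref{eq:tail} is smaller than that of \eqref{eq:original} by a factor of at least $3.8$. The next section settles the remaining thresholds.

\section{Tightness and Failure Modes}
\label{sec:tight}

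\paragraph{The worst case.} Randomized response \cite{warner} is extremal when $\delta=0$ \cite{snj}. For $\delta>0$, we mix it with randomized response conditioned on giving at least $v$ correct answers. This yields the following result, proved in Appendix~\ref{app:tight}.

\begin{proposition}[Tightness]\label{prop:tight}
Let $1\le v\le r\le m$ be integers and let $\eps,\delta\ge0$. There are a data distribution with $\pi\equiv1/2$, an $(\eps,\delta)$-DP algorithm and an attack that satisfy Assumption~\ref{hyp} and for which, with all $b_i=1$,
\begin{equation}\label{eq:optimum}
\P(W\ge v\mid X)=\min\big\{1,\ \P(Z\ge v)+\kappa(v)\,m\delta\big\}
\end{equation}
on an event of positive probability.
\end{proposition}

Together with Theorem~\ref{thm:main}, this identifies the right side of \eqref{eq:optimum} as the smallest valid bound that depends only on $(m,r,\eps,\delta,v)$. In particular, we obtain the exact scope of \eqref{eq:original}.

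\begin{corollary}\label{cor:full}
Fix $(m,r,\eps,\delta,v)$. Inequality \eqref{eq:original} holds for all audits meeting the hypotheses of Theorem~\ref{thm:main}.1 if and only if its right side is at least that of \eqref{eq:optimum}. Thus, wherever it is true, it follows from Theorem~\ref{thm:main}.
\end{corollary}

\paragraph{When the threshold is too low.} The condition in Corollary~\ref{cor:full} does not always hold.

\begin{example}\label{ex}
Take $m=r=2$, $e^\eps=3$, $\delta=1/5$ and $v=1$. On input $(s_1,s_2)$, the mechanism behind Proposition~\ref{prop:tight} returns $(s_1,s_2)$ with probability $3/5$, and each of $(-s_1,s_2)$ and $(s_1,-s_2)$ with probability $1/5$. After a bit flip, only one output has its probability divided by more than $3$, and that output had mass $1/5$. So the mechanism is $(\log3,1/5)$-DP. It is never wrong on both bits, so the left side of \eqref{eq:original} is $1$. The right side is
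\[
\frac{15}{16}+\frac1{16}\cdot\frac25\cdot\frac43=\frac{233}{240}.
\]
\end{example}

\begin{remark}[The One-Run error term]
The bound of \cite[Corollary~5.4]{snj} has error term $2am\delta$, where $a=\max_{i\in[m]}\P(v-i\le Z<v)/i$. It needs a similar restriction, since it evaluates to $15/16+1/20<1$ in Example~\ref{ex}. It follows from \eqref{eq:tail} whenever $\P(Z\ge v)\le1/2$. Indeed, $\P(v-Z\le y\mid Z<v)\le ay/\P(Z<v)\le2ay$ for all $y\ge0$. Integrating the complementary probability gives $\E[v-Z\mid Z<v]\ge1/(4a)$, and then \eqref{eq:kappa} below gives $\kappa(v)\le4a(1-q)\le2a$.
\end{remark}

\section{Related Work}

\paragraph{One-Run Auditing.} Steinke et al.\ \cite{snj} introduced the binomial benchmark, which they analyze by an induction on the posterior law of the bits. Swanberg et al.\ \cite{swanberg} extend that technique to general product priors. Our closest predecessor is Mahloujifar et al.\ \cite{mmc}, who proved \eqref{eq:fdp} for uniform priors without tampering. The leave-one-out event, the double count and the use of Jensen's inequality across records are theirs. We compare right guesses directly with wrong ones, which removes their transform of $f$ and its concavity lemma, and we sum over records instead of permutations. We then extract the $(\eps,\delta)$-DP bound from the same count, so no posterior analysis is needed.

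Xiang et al.\ \cite{xiang} propose reducing an audit to one in which the bits cross independent private channels. Such a reduction is not available in the generality considered here. A $(\log3,1/5)$-DP channel misreads a fair bit with probability at least $1/5$, so two independent channels both fail with probability at least $1/25$, whereas the mechanism of Example~\ref{ex} never fails twice.

\paragraph{Auditing under Distribution Shift.} The Zero-Run model, the tampering device and both conditions on $b_i$ are due to Cebere et al.\ \cite{cebb}. Earlier, \textsc{Panoramia} \cite{kazmi} audited with generated non-members, and Kalemaj et al.\ \cite{kalemaj} adapted the proof of \cite{mmc} to observational audits of label privacy. Tang et al.\ \cite{tang} apply the conditional audit of \cite{cebb} to foundation models.

\paragraph{Stability and Stein's Method.} Changing one input and invoking privacy is the usual first step in proofs that DP generalizes in expectation; see, for example, \cite{bassily}. Lemma~\ref{lem:stein} is a one-sided form of Stein's method for the binomial law \cite{stein,ehm}: up to scaling, its weights solve the Stein equation for a half-line. Identity \eqref{eq:demoivre} goes back to de Moivre \cite{dz}. We prove both facts in the form we need.

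\section{Discussion \& Conclusion}

\paragraph{Practical consequences.} Tests based on \eqref{eq:original} are valid at every level up to $3/4$. At those levels, replacing $(1+e^{-\eps})\alpha(v)$ by $\kappa(v)$ can only increase their power, and it requires no change to the attack or the tampering.

\paragraph{Limitations.} As in \cite{cebb}, the conditions on $b_i$ refer to the true propensity score, whose estimation we do not address. Our optimality statement concerns bounds that depend only on $(m,r,\eps,\delta,v)$. It leaves room for sharper bounds that use the observed propensities, and it says nothing about the best tail bound under general $f$-DP.

\begin{thebibliography}{99}\small

\bibitem{bassily} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.

\bibitem{cebb} T. Cebere, M. Even, L. Bleistein, and A. Bellet. Privacy auditing with zero (0) training run. arXiv:2605.14591, 2026. Statements and numbering refer to the version bearing this title.

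\bibitem{dz} P. Diaconis and S. Zabell. Closed form summation for classical distributions: variations on a theme of de Moivre. \emph{Statistical Science}, 6(3):284--302, 1991.

\bibitem{drs} J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. \emph{Journal of the Royal Statistical Society, Series B}, 84(1):3--37, 2022.

\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{ehm} W. Ehm. Binomial approximation to the Poisson binomial distribution. \emph{Statistics \& Probability Letters}, 11(1):7--16, 1991.

\bibitem{kalemaj} I. Kalemaj et al. Observational auditing of label privacy. arXiv:2511.14084, 2025.

\bibitem{kazmi} M. Kazmi et al. PANORAMIA: Privacy auditing of machine learning models without retraining. arXiv:2402.09477, 2024.

\bibitem{mmc} S. Mahloujifar, L. Melis, and K. Chaudhuri. Auditing $f$-differential privacy in one run. arXiv:2410.22235, 2024.

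\bibitem{stein} C. Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.

\bibitem{snj} T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. In \emph{NeurIPS}, 2023. arXiv:2305.08846.

\bibitem{swanberg} M. Swanberg, M. S. M. S. Annamalai, J. Hayes, B. Balle, and A. Smith. A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158, 2025.

\bibitem{tang} Q. Tang, H. Lautraite, S. Gambs, and M. L\'ecuyer. Privacy leakage or distribution shift? Post-hoc privacy auditing of foundation models. arXiv:2612.30256, 2026.

\bibitem{warner} S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. \emph{Journal of the American Statistical Association}, 60(309):63--69, 1965.

\bibitem{xiang} Z. Xiang, T. Wang, H. Xiao, Y. Tian, and D. Wang. Tight privacy audit in one run. arXiv:2509.08704, 2025.

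\end{thebibliography}

\appendix

\section{Conditional Auditing: Proof of Theorem~\ref{thm:main}}
\label{app:main}

All probabilities in this appendix are conditional on $X$. Put $\rho_i=e^{-\eps_\DS(X_i)}\in[0,1]$, and let $h$ be as in \eqref{eq:dp}.

\subsection{Intermediate Result}

Fix $K\subset[r]$ and define
\[
G_i=\Big\{1+\sum_{j\ne i}B_j\ind{T_j=S_j}\in K\Big\},\qquad
c_i=\P(G_i,\ T_i=S_i),\qquad
w_i=\P(G_i,\ T_i=-S_i).
\]
Exactly $W$ guesses are correct and kept, and for each of them $G_i$ means $W\in K$. At most $r-W$ guesses are wrong, or correct but discarded, and for each of them $G_i$ means $W+1\in K$. Since $B_i$ is independent of $(S,T,(B_j)_{j\ne i})$, taking expectations gives
\begin{equation}\label{eq:count}
\sum_{i=1}^m b_ic_i=\sum_{k\in K}kp_k,
\qquad
\sum_{i=1}^m\big(w_i+(1-b_i)c_i\big)\le\sum_{k\in K}(r-k+1)p_{k-1}.
\end{equation}

\begin{lemma}[Bit Flip]\label{lem:flip}
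For every $i\in[m]$, $\rho_ic_i\le h(w_i)$.
\end{lemma}

\begin{proof}
For $s\in\{-1,1\}^m$, let $s'$ be $s$ with bit $i$ flipped. The bits are independent with $\P(S_j=1)=\pi(X_j)$, so their law $\nu$ satisfies $\rho_i\nu(s)\le\nu(s')$. Let $P_s$ be the law of $T$ when $\cA$ is run on $\cD\cup\{X_j:s_j=1\}$, and let
\[
E_s=\Big\{t:\ t_i=s_i,\ \ 1+\sum_{j\ne i}B_j\ind{t_j=s_j}\in K\Big\}.
\]
The event $T\in E_s$ is the one defining $c_i$ when $S=s$, and the one defining $w_i$ when $S=s'$. Hence, with $\E_B$ the average over the coins,
\[
c_i=\E_B\sum_s\nu(s)P_s(E_s),\qquad w_i=\E_B\sum_s\nu(s')P_{s'}(E_s).
\]
Set $u=\E_B\sum_s\nu(s)P_{s'}(E_s)$. Then $\rho_iu\le w_i$, while \eqref{eq:dp} and Jensen's inequality give $c_i\le h(u)$. As $h$ is concave and non-decreasing with $h(0)\ge0$,
\[
\rho_ic_i\le\rho_ih(u)\le h(\rho_iu)\le h(w_i).\qedhere
\]
\end{proof}

\subsection{Conditional $f$-DP Auditing}

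\begin{proof}[Proof of Theorem~\ref{thm:main}.2]
Here $b_i\le\rho_i$ and $h=\bar f$. By Lemma~\ref{lem:flip} and Jensen's inequality,
\[
\frac1m\sum_ib_ic_i\le\frac1m\sum_i\bar f(w_i)\le\bar f\Big(\frac1m\sum_iw_i\Big).
\]
Since $\bar f$ is non-decreasing, \eqref{eq:count} turns this into \eqref{eq:fdp}.
\end{proof}

\subsection{Conditional $(\eps,\delta)$-DP Auditing}

The binomial law satisfies $kz_k=e^\eps(r-k+1)z_{k-1}$. The next lemma bounds the tail of any other law by the amount by which it exceeds this relation.

\begin{lemma}[Binomial Comparison]\label{lem:stein}
Let $(p_k)$ be a probability law on $\{0,\dots,r\}$ and let $d_k=kp_k-e^\eps(r-k+1)p_{k-1}$ for $k\in[r]$. For every $v\in[r]$,
\[
\sum_{k\ge v}p_k-\P(Z\ge v)\le\kappa(v)\sum_{k:\,d_k>0}d_k.
\]
\end{lemma}

\begin{proof}
Let $\ell(k)=p_k/z_k$. Then $\E\,\ell(Z)=1$ and $\ell(k)-\ell(k-1)=d_k/(kz_k)$, so that $\ell(Z)=\ell(0)+\sum_{k=1}^r\frac{d_k}{kz_k}\ind{Z\ge k}$. Taking the covariance with $\ind{Z\ge v}$ gives
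\[
\sum_{k\ge v}p_k-\P(Z\ge v)=\sum_{k=1}^rg_kd_k,
\qquad
g_k=\frac{\P(Z<\min(k,v))\,\P(Z\ge\max(k,v))}{kz_k}>0.
\]
Since $g_v=\kappa(v)$, it suffices to show that $g_k$ is largest at $k=v$. Sum the identity $(j-rq)z_j=(1-q)\big(jz_j-(j+1)z_{j+1}\big)$ over $j\ge k$, and use $\E Z=rq$, to get
\begin{equation}\label{eq:demoivre}
(1-q)\,kz_k=\E\big[(Z-rq)\ind{Z\ge k}\big]=\E\big[(rq-Z)\ind{Z<k}\big].
\end{equation}
Therefore
\begin{equation}\label{eq:g}
g_k=\frac{(1-q)\,\P(Z\ge v)}{rq-\E[Z\mid Z<k]}\quad(k\le v),
\qquad
g_k=\frac{(1-q)\,\P(Z<v)}{\E[Z\mid Z\ge k]-rq}\quad(k\ge v).
\end{equation}
Both conditional means increase with $k$, so $g_k$ increases up to $k=v$ and decreases afterwards.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}.1]
The hypothesis $b_i\le(e^\eps+\rho_i)/(e^\eps+1)$ rearranges to $b_i\le\rho_i+e^\eps(1-b_i)$. Lemma~\ref{lem:flip}, with $h(u)=e^\eps u+\delta$, then gives
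\[
b_ic_i\le e^\eps\big(w_i+(1-b_i)c_i\big)+\delta.
\]
Summing over $i$ and using \eqref{eq:count}, we get $\sum_{k\in K}d_k\le m\delta$ for every $K\subset[r]$. Take $K=\{k:d_k>0\}$ and apply Lemma~\ref{lem:stein}.
\end{proof}

\section{Proof of Corollary~\ref{cor:compare}}
\label{app:compare}

\begin{proof}
At $k=v$, both fractions in \eqref{eq:g} equal $\kappa(v)$. Adding their numerators and their denominators,
\begin{equation}\label{eq:kappa}
\kappa(v)=\frac{1-q}{\E[Z\mid Z\ge v]-\E[Z\mid Z<v]}\le\frac{1-q}{\E[v-Z\mid Z<v]}.
\end{equation}
By Jensen's inequality, the right side is at most
\[
(1-q)\,\E\Big[\frac1{v-Z}\,\Big|\,Z<v\Big]=\frac{(1-q)\,\alpha(v)}{\P(Z<v)}.
\]
Finally, $4(1-q)\le1/q=1+e^{-\eps}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}
\label{app:tight}

\begin{proof}
\emph{The mechanism.} For $s\in\{-1,1\}^m$, let $Q_s$ be the law of the following guess vector $t$. Choose $r$ coordinates uniformly at random and abstain on the others. On each chosen coordinate $j$, independently report $s_j$ with probability $q$ and $-s_j$ otherwise. Under $Q_s$, the count $N_s(t)=\#\{j:t_j=s_j\}$ has the law of $Z$. With $\beta=\P(Z\ge v)$, define the probability law
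\[
P_s(t)=\Big(1-\lambda+\frac\lambda\beta\ind{N_s(t)\ge v}\Big)Q_s(t),
\qquad
\lambda=\min\Big\{1,\frac{m\delta\beta}{vz_v}\Big\}.
\]
Then $P_s(N_s\ge v)=\beta+\lambda(1-\beta)$, which is the right side of \eqref{eq:optimum}.

\emph{Privacy.} Let $s'$ be $s$ with bit $i$ flipped. If $t_i\ne s_i$, then $Q_s(t)\le Q_{s'}(t)$ and $N_s(t)\le N_{s'}(t)$, so $P_s(t)\le P_{s'}(t)$. If $t_i=s_i$, then $Q_s(t)=e^\eps Q_{s'}(t)$ and $N_{s'}(t)=N_s(t)-1$, so
\[
P_s(t)-e^\eps P_{s'}(t)=\frac\lambda\beta\ind{N_s(t)=v}\,Q_s(t).
\]
By symmetry among the $m$ coordinates, every set $E$ of guess vectors therefore satisfies
\[
P_s(E)-e^\eps P_{s'}(E)\le\frac\lambda\beta\,Q_s(N_s=v,\ t_i=s_i)=\frac\lambda\beta\cdot\frac{vz_v}{m}\le\delta.
\]

\emph{The audit.} Let each $X_i$ be uniform on $(0,m]$, let $S_i$ be an independent fair sign, and let $\cD=\emptyset$. Then $\pi\equiv1/2$, so $b_i=1$ is allowed. Given a dataset, the algorithm $\cA$ sets $s_j=1$ if the dataset meets $(j-1,j]$ and $s_j=-1$ otherwise, and releases $\theta\sim P_s$. Adding or removing a record changes at most one bit of $s$, so $\cA$ is $(\eps,\delta)$-DP. The attack returns $T=\theta$, which contains exactly $r$ guesses. With positive probability, $X_i\in(i-1,i]$ for all $i$. On that event $s=S$ and $W=N_S(T)$, which gives \eqref{eq:optimum}.
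\end{proof}

\end{document}
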